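# Extremal solutions and Hölder stability for non-essentially quasiconvex variational problems in $L^\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract** When a quasiconvex objective has flat parts, the usual descriptions of the solution set break down. We study this situation for absolute minimizers of $\operatorname{ess\,sup}H(\nabla u)$ on a bounded open subset of $\mathbb R^n$ with continuous boundary data. The function $H$ is real-valued, lower semicontinuous and quasiconvex, with bounded sublevel sets. It may have infinitely many flat parts.

We prove that a solution is the largest one if and only if none of its Fréchet subgradients is a point near which $H$ is constant. This gives a necessary and sufficient condition for uniqueness with given boundary data, which can be checked on any one solution. We also show that all solutions agree in the region where the energy exceeds the levels of the flat parts met by one of them.

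For Lipschitz solutions we prove a Hölder estimate whose exponent and constant depend only on $n$. It bounds the diameter of the solution set in terms of the largest ball on which $H$ is constant. It also bounds the effect of a Hausdorff perturbation of the sublevel sets of $H$. The optimal exponent is not determined.

**Keywords** quasiconvex function · solution set · subdifferential · absolute minimizer · stability

**Mathematics Subject Classification** 49K20 · 49K40 · 35J70 · 90C26

## 1 Introduction

Let $\Omega\subset\mathbb R^n$ be bounded and open, and let $g\in C(\partial\Omega)$. Let $H:\mathbb R^n\to\mathbb R$ be lower semicontinuous and quasiconvex, with bounded sublevel sets. We consider the quasiconvex program

$$(P)\quad\begin{cases}\text{minimize }\operatorname{ess\,sup}_\Omega H(\nabla u),\\ \text{subject to }u=g\text{ on }\partial\Omega.\end{cases}$$

Following Aronsson [2], a solution is required to minimize on every subdomain as well. Let $S$ be the set of these *absolute minimizers*.

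Mangasarian [14] showed how to read off the solution set of a convex program from one solution and its subgradients. Suzuki and Kuroiwa [17] examined finite-dimensional quasiconvex programs whose objective has local minimizers that are not global. They showed that the earlier characterizations fail in this *non-essentially quasiconvex* case, and they obtained new ones from the Martínez-Legaz subdifferential.

The same obstacle occurs in $(P)$. Existence holds for quasiconvex $H$ [4, 7]. The uniqueness theorems of [1, 11, 12, 16] assume convexity in the gradient and a set of minimizers without interior. They therefore exclude the *flat set*

$$\mathcal P=\{p\in\mathbb R^n\mid H\text{ is constant near }p\}.$$

If $\mathcal P\ne\emptyset$, some boundary data have many solutions. This raises three questions. Which data are these? What do the solutions have in common? How far apart can they be? I know of no earlier answers for flat parts above the minimum level.

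Write $\partial^-u(\Omega)$ and $\partial^+u(\Omega)$ for the sets of all Fréchet subgradients and supergradients of $u$ at points of $\Omega$. For every $\bar u\in S$, we prove

$$\bar u=\max S\iff\partial^-\bar u(\Omega)\cap\mathcal P=\emptyset,$$

$$S=\{\bar u\}\iff\big(\partial^-\bar u(\Omega)\cup\partial^+\bar u(\Omega)\big)\cap\mathcal P=\emptyset.$$

We also prove an invariance property of Mangasarian's type.

The quantitative result is as follows. Suppose that $H$ is constant on no ball of radius greater than $\delta$. Let $G$ satisfy the standing assumptions, and suppose that each nonempty sublevel set of $H$ is within Hausdorff distance $\delta$ of a sublevel set of $G$. If $u$ and $v$ are $\Lambda$-Lipschitz solutions for $H$ and $G$ with the same boundary values, then

$$\|u-v\|_\infty\le C\,\Lambda\operatorname{diam}\Omega\,(\delta/\Lambda)^{\alpha},$$

where $C$ and $\alpha>0$ depend only on $n$. The choice $G=H$ bounds the diameter of $S$, however many flat parts there are.

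Section 2 contains preliminaries and earlier results. Section 3 proves a comparison estimate by a volume count. Section 4 derives the main theorems from it, and Section 5 relates them to the literature.

## 2 Preliminaries

We write $B(p,r)$ for the closed ball, $B_r=B(0,r)$, and $|A|$ for Lebesgue measure. A *Hamiltonian* is a lower semicontinuous quasiconvex function $H:\mathbb R^n\to\mathbb R$ whose sublevel sets $K_k=\{H\le k\}$ are bounded. On a cube, $H$ is bounded above by its values at the vertices. Hence every ball lies in some $K_k$.

A vector $p$ belongs to $\partial^-u(x)$ if $u(y)\ge u(x)+\langle p,y-x\rangle+o(|y-x|)$. We put $\partial^+u=-\partial^-(-u)$.

Let $K$ be a nonempty compact convex set with support function $\sigma_K$. Its *width* is $\min_{|q|=1}(\sigma_K(q)+\sigma_K(-q))$. We call $u$ *$K$-Lipschitz* in an open set $V$ if

$$u(y)-u(x)\le\sigma_K(y-x)\quad\text{whenever }[x,y]\subset V.$$

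Equivalently, $u$ is locally Lipschitz and $\nabla u\in K$ a.e. in $V$.

All paths are polygonal. A path $\gamma$ with vertices $x_0,\dots,x_N$ has length $\ell_K(\gamma)=\sum\sigma_K(x_i-x_{i-1})$, and $\gamma_t$ denotes its initial part up to $\gamma(t)$. For a connected open set $V$, let $d^K_V(a,x)$ be the infimum of $\ell_K$ over paths in $V$ from $a$ to $x$. The functions $d^K_V(a,\cdot)$ and $-d^K_V(\cdot,a)$ are $K$-Lipschitz in $V$.

A locally Lipschitz $u\in C(\overline\Omega)$ is an *absolute minimizer* if it has the following property for each $k$ and each open $V$ with $\overline V\subset\Omega$:

(M) If $\varphi\in C(\overline V)$ is $K_k$-Lipschitz in $V$ and $\varphi=u$ on $\partial V$, then $u$ is $K_k$-Lipschitz in $V$.

We call $u\in C(\overline\Omega)$ a *subminimizer* if (M) holds for all $k$, all open $V\subset\Omega$, and those $\varphi$ with $\varphi<u$ in $V$. *Superminimizers* are defined with $\varphi>u$. Replacing $(u,H)$ by $(-u,H(-\cdot))$ exchanges the two notions. We refer to this as *reflection*.

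The following two results are the background of this paper. Neither is used in the proofs.

**Theorem 2.1** [17] *Let $f$ be upper semicontinuous and quasiconvex, and let $\bar x$ minimize $f$ on a convex set $F$. Put*
$$\partial^Mf(x)=\{(q,t)\mid\langle q,x\rangle\ge t,\ f\ge f(x)\text{ on }\{\langle q,\cdot\rangle\ge t\}\}.$$
*Then $x\in F$ is a minimizer if and only if $\partial^Mf(x)\cap\partial^Mf(\bar x)\neq\emptyset$.*

**Theorem 2.2** [1] *Let $H$ be a convex Hamiltonian whose set of minimizers has empty interior. Then $(P)$ has exactly one solution.*

The function used in [17] to exhibit non-essential quasiconvexity also destroys uniqueness in $(P)$.

*Example 2.1* Let $n=1$ and $H(p)=\max\{\min\{|p|,1\},|p|-1\}$. Let $\Omega=(0,1)$, $g(0)=0$ and $g(1)=3/2$. Every Lipschitz $u$ with these boundary values and $1\le u'\le2$ belongs to $S$, because on any subinterval a competitor has mean slope at least $1$.

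The rest of this section is known in substance [6, 7]. We include proofs under our assumptions.

**Lemma 2.1** *A function $u\in C(\overline\Omega)$ is a subminimizer if and only if the following holds.*

(C) *Let $K=K_k\ne\emptyset$, let $V\subset\mathbb R^n$ be connected and open, and let $a\in V$. If $W\subset\Omega\setminus\{a\}$ is open and $\overline W\subset V$, then $u-d_V^K(a,\cdot)$ attains its maximum over $\overline W$ on $\partial W$.*

*Proof* Let $u$ be a subminimizer, and let $\psi=c+d^K_V(a,\cdot)\ge u$ on $\partial W$. Then $u$ is $K$-Lipschitz in $W'=\{x\in W\mid u>\psi\}$. Suppose that $x\in W'$. Take a path $\gamma$ in $V$ from $a$ to $x$, and split it at its last point outside $W'$. There $u=\psi$, so $u(x)\le c+\ell_K(\gamma)$. Hence $u(x)\le\psi(x)$, a contradiction.

Conversely, assume (C), and let $\varphi<u$ be as in (M). We may take $V$ connected. Fix $a\in V$ and $0<t<(u-\varphi)(a)$. The inequality $u\le u(a)+d_V^K(a,\cdot)$ holds at $a$ and wherever $u-\varphi\le t$. By (C) with $W=\{u-\varphi>t\}\setminus\{a\}$, it holds on all of $V$. Thus $u$ is $K$-Lipschitz in $V$. ∎

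**Lemma 2.2**

(i) *Uniformly bounded subminimizers are locally equi-Lipschitz in $\Omega$.*

(ii) *A supremum of subminimizers is a subminimizer if it is continuous on $\overline\Omega$.*

(iii) *Let $u$ be a subminimizer in $\Omega$, and let $\psi$ be one in an open set $W_0\subset\Omega$, with $\psi\le u$ on $\partial W_0$. Replacing $u$ by $\max\{u,\psi\}$ in $W_0$ gives a subminimizer.*

(iv) *For $K=K_k$, the function $c-d_V^K(\cdot,a)$ is a subminimizer in each bounded open $W\not\ni a$ with $\overline W\subset V$.*

(v) *If $H$ is constant on a closed ball $Z$, then every $Z$-Lipschitz function in $C(\overline\Omega)$ is a subminimizer and a superminimizer.*

*Proof* (i) Let $B(a,r)\subset\Omega$ and $K=K_k\supset B_{\operatorname{osc}u/r}$. By (C), $u\le u(a)+\sigma_K(\cdot-a)$ on $B(a,r)$.

(ii) This follows directly from (C).

(iii) Apply (C) first to $u$ on $W$, and then to $\psi$ on $W\cap W_0$.

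(iv) Call the function $\psi$. It is $K$-Lipschitz, so only levels $j<k$ matter. Let $\varphi$ be $K_j$-Lipschitz in an open set $W'\subset W$, with $\varphi=\psi$ on $\partial W'$. Splitting a path $\gamma$ from $x\in W'$ to $a$ at its first exit from $W'$ gives $\varphi(x)\ge c-\ell_K(\gamma)$. So $\varphi<\psi$ is impossible.

(v) Let $H=k$ on $Z$. Again only levels $j<k$ matter. Some direction $q$ strictly separates $Z$ from $K_j$. The difference of a $Z$-Lipschitz function and a $K_j$-Lipschitz function is strictly monotone along $q$. It therefore cannot vanish on the boundary of a nonempty bounded open set. ∎

A function is an absolute minimizer if and only if it is both a subminimizer and a superminimizer. For one direction, apply (M) to $\varphi+t$ on $\{\varphi+t<u\}$, let $t\downarrow0$, and reflect. For the other, use (i) and the fact that $\nabla u=\nabla\varphi$ a.e. on $\{u=\varphi\}$. This also shows that absolute minimizers satisfy (M) for all open $V\subset\Omega$.

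**Proposition 2.1** *The set $S$ has a largest element $u^+$ and a smallest element $u^-$. Every subminimizer with $u\le g$ on $\partial\Omega$ satisfies $u\le u^+$.*

*Proof* Let $u^+$ be the supremum of these subminimizers. Given $b\in\partial\Omega$ and $\varepsilon>0$, choose $K=K_k$ so large that
$$g(b)-\varepsilon-\sigma_K(b-\cdot)\le g\le g(b)+\varepsilon+\sigma_K(\cdot-b)\quad\text{on }\partial\Omega.$$
The left side belongs to the family by Lemma 2.2 (iv). The right side dominates the family by (C). So $u^+$ attains $g$ continuously.

Taking maxima with one fixed member makes the family uniformly bounded. By Lemma 2.2 (i) and (ii), $u^+$ is a continuous subminimizer.

Suppose that $u^+$ is not a superminimizer. The reflection of (C) gives $W$ and $\psi=c-d_V^K(\cdot,a)$ with $\psi\le u^+$ on $\partial W$ and $\psi>u^+$ somewhere in $W$. Lemma 2.2 (iii) and (iv) then contradict the definition of $u^+$. Hence $u^+\in S$, and reflection gives $u^-$. ∎

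## 3 A comparison estimate

We will measure the gap between two functions one sublevel set at a time, for all small relative translations. The following lemma shows that the gap cannot disappear through a sequence of small steps.

Let $B$ be the closed unit ball of $\mathbb R^d$, $d\ge0$. Let $T\ge2$ and $e>0$. A *$(T,e)$-system* consists of $1$-Lipschitz functions $m_0\ge\dots\ge m_J$ on $B$, together with a point $z_a\in TB$ and one of at most $T$ colors for each index $a=(i,h)\in\{0,\dots,J\}\times B$. We require:

(a) $m_{i-1}-m_i\le e$ for all $i$, and $m_0(0)-m_J(0)\ge4$.

(b) Let $a=(i,h)$ and $b=(j,h')$ have the same color, with $i\le j$. Put $\bar h=(h+h')/2$ and $\zeta=z_a-z_b$. If $\bar h\pm\zeta\in B$, then
$$m_i(h)+m_j(h')\le m_j(\bar h+\zeta)+m_j(\bar h-\zeta)+e.$$

**Lemma 3.1** *There is $A_d$, depending only on $d$, such that every $(T,e)$-system has $e\ge T^{-A_d}$.*

*Proof* We use induction on $d$. If $d=0$, values of the same color differ by at most $e$. By (a), $T$ intervals of length $2e$ cover $[m_J,m_0]$, so $e\ge2/T$.

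Let $d\ge1$. Constants $C$ in this proof depend only on $d$. Put
$$\beta=c_dT^{-2(d+1)},\qquad L=(2d+1)\beta,\qquad\rho=\beta/10,$$
where $c_d$ is small and in particular $L\le1/4$. We may assume that $e<\rho$.

Let $I$ be the first index with $m_I(0)\le m_0(0)-1$. Then
$$m_I-m_J\ge\tfrac12\ \text{ on }B,\qquad m_0-m_I\ge\tfrac12\ \text{ on }\tfrac14B.\tag{1}$$

*Case 1: for some $i\le I$, the function $m_i$ exceeds its chord by at least $\beta$ at a point of a segment in $\frac12B$.*

Write the segment as $h_0+\tau q$, with $0\le\tau\le l$ and $|q|=1$. Let $\lambda\in[-1,1]$ be the slope of the chord. For $\eta\perp q$ with $|\eta|\le\rho$, define
$$\mu_j(\eta)=\max_{0\le\tau\le l}\big[m_j(h_0+\eta+\tau q)-m_i(h_0)-\lambda\tau\big].$$
Then $\mu_i(0)\ge\beta$. By (1), there is a first $j^*>i$ with $\mu_{j^*}(0)\le\mu_i(0)-\beta/2$.

For $i\le j\le j^*$ we have $\mu_j(\eta)\ge\beta/2-e-\rho>3\rho$. The bracket is at most $3\rho$ when $\tau$ is within $\rho$ of $0$ or $l$. Thus every maximizer lies in $[\rho,l-\rho]$.

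For each $(j,\eta)$ choose a maximizer $\tau$, and put $a=(j,h_0+\eta+\tau q)$. Assign to $(j,\eta)$ the projection of $z_a$ on $q^\perp$. Partition $[-T,T]$ into at most $3T/\rho$ intervals of length at most $\rho$. Color $(j,\eta)$ by the color of $a$ together with the interval containing $\langle q,z_a\rangle$.

For two indices of the same new color, $(\tau+\tau')/2\pm\langle q,\zeta\rangle$ lies in $[0,l]$. So (b) passes to the functions $\mu_j$, because the terms containing $\lambda$ cancel. Rescaling by $1/\rho$ gives a $(3T^2/\rho,e/\rho)$-system in dimension $d-1$. Hence
$$e\ge\rho\,(3T^2/\rho)^{-A_{d-1}},$$
which is a bound of the required form.

*Case 2: Case 1 does not occur.* We show that this is impossible if $c_d$ is small.

For $i\le I$, let $f_i$ be the convex envelope of $m_i$ on $\frac12B$. As in [10], Carathéodory's theorem gives $m_i-d\beta\le f_i\le m_i$. Consequently:

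- $0\le f_{i-1}-f_i\le L$, and $f_0-f_I\ge1/4$ on $\frac14B$;
- $|f_i(h)-f_i(h')|\le|h-h'|+L$;
- (b) holds for the $f_i$ on $\frac12B$, with $L$ in place of $e$.

Let $W$ be the interior of $\frac12B$, and let $E_i=\{(h,t)\mid h\in W,\ t>f_i(h)\}$. These convex sets increase with $i$. For $a=(i,h)$ with $i\le I$ and $h\in W$, put
$$w_a=(h,f_i(h)+2L),\qquad M_a=\{\xi\mid w_a\pm\xi\in E_i\},\qquad Q_a(\lambda)=w_a+\lambda M_a.$$
The set $M_a$ is open, bounded, convex and symmetric. Its projection on $\mathbb R^d$ is
$$Y_a=\{s\mid h\pm s\in W,\ f_i(h+s)+f_i(h-s)-2f_i(h)<4L\}.$$
Its vertical chords have length at most $4L$. If $|h|\le1/4$, it contains $\{(s,t)\mid|s|,|t|<L/2\}$. Therefore
$$|M_a|\le4L|Y_a|\le C,\qquad|M_a|\ge L^{d+1}/C\ \text{ if }|h|\le\tfrac14.\tag{2}$$
By symmetry and convexity,
$$Q_a(1)\subset Q_c(\kappa)\ \Longrightarrow\ M_a\subset\kappa M_c\ \text{ and }\ Q_a(\lambda)\subset Q_c(\kappa\lambda)\text{ for }\lambda\ge1.\tag{3}$$

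Write $a\prec c$ if $Q_a(1)\subset Q_c(15)$. Say that $a$ and $b$ *conflict* if they have the same color and the sets $z_a+\frac14Y_a$ and $z_b+\frac14Y_b$ meet.

*Step 1. If $a$ and $b$ conflict, then $a\prec c$ and $b\prec c$ for some $c$.*

Use the notation of (b). Then $\zeta=(s+s')/4$ with $s\in Y_a$ and $s'\in Y_b$. Put
$$D=\tfrac12\big(f_i(h)+f_j(h')\big)-f_j(\bar h)\ge0,\qquad\Delta(\xi)=\tfrac12\big(f_j(\bar h+\xi)+f_j(\bar h-\xi)\big)-f_j(\bar h).$$
The point $\bar h\pm2\zeta$ is the midpoint of $h\pm s$ and $h'\pm s'$, and $f_j\le f_i$. Convexity therefore gives
$$2\Delta(\zeta)\le\Delta(2\zeta)<D+2L.$$
Condition (b) gives $2D\le2\Delta(\zeta)+L$. Hence $D<3L$.

Let $c=(j,\bar h)$ and $w^-=w_c-(0,D/3)\in E_j$. For $\xi\in M_a$,
$$w_c-\tfrac1{15}(w_a+\xi-w_c)=\tfrac1{15}(w_a-\xi)+\tfrac2{15}w_b+\tfrac{12}{15}w^-\in E_j.$$
The point $w_c+\frac1{15}(w_a+\xi-w_c)$ also lies in $E_j$. So $a\prec c$. Exchanging $w_a$ and $w_b$ gives $b\prec c$.

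*Step 2. Passing to locally largest sets.*

Put $R=15^{2(d+1)^2}$. Call $a$ *terminal* if $a\prec c$ implies $|M_c|\le R|M_a|$.

Start from $a_0=(i,h)$ with $|h|\le1/4$. As long as possible, pass along $\prec$ to an index whose volume is more than $R$ times larger. By (2), we reach a terminal index $b$ after $N$ steps, where $R^N\le CL^{-(d+1)}$. By (3),
$$Q_{a_0}(1)\subset Q_b\big(CL^{-1/(2d+2)}\big).\tag{4}$$

*Step 3. Counting.*

Choose a maximal family $\mathcal F$ of terminal indices, no two of which conflict. Within one color, the sets $z_a+\frac14Y_a$, $a\in\mathcal F$, are disjoint open subsets of $(T+1)B$. So $\mathcal F$ is countable, and (2) gives
$$\sum_{a\in\mathcal F}|M_a|\le CLT^{d+1}.\tag{5}$$

Each terminal $b$ conflicts with some $a\in\mathcal F$, possibly $a=b$. Take $c$ from Step 1. Then $M_a\subset15M_c$ and $|15M_c|\le C|M_a|$.

It follows that $15M_c\subset CM_a$. Indeed, if $\xi\in15M_c$ has $M_a$-gauge $t$, then $\frac12[-\xi,\xi]+\frac12M_a$ lies in $15M_c$ and contains more than $t$ disjoint translates of $\frac12M_a$. Thus $Q_b(1)\subset Q_a(C)$.

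The set
$$\{(h,t)\mid|h|\le\tfrac14,\ f_I(h)\le t-2L\le f_0(h)\}$$
has volume at least $1/C$. It is covered by the sets $Q_{a_0}(1)$ of Step 2, because $f_{i-1}-f_i\le L$. By (3), (4) and (5),
$$1\le CL^{-1/2}\cdot LT^{d+1}\le Cc_d^{1/2}.$$
This is false for small $c_d$. ∎

Next we construct systems from pairs of functions. For $u,v\in C(\overline\Omega)$ and a nonempty compact convex set $K$, define
$$u_K(x)=\sup_\gamma\min_t\big[u(\gamma(t))-\ell_K(\gamma_t)\big],\qquad v^K=-(-v)_{-K},$$
where $\gamma$ runs over the paths in $\overline\Omega$ from $x$ to $\partial\Omega$. Then $u_K\le u$ and $v^K\ge v$, with equality on $\partial\Omega$. The function $u_K$ decreases as $K$ grows. Subtracting $\langle p,\cdot\rangle$ from $u$ and $p$ from $K$ subtracts $\langle p,\cdot\rangle$ from $u_K$.

We say that $K$ is *adapted* to $u$ if $u$ is $K$-Lipschitz in $\{u_K<u\}$. It is *coadapted* to $v$ if $v$ is $K$-Lipschitz in $\{v^K>v\}$. We will often use the following normalization.

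(N) $\operatorname{diam}\Omega\le1$, the functions $u$ and $v$ are $1$-Lipschitz on $\overline\Omega$, and $u\le v$ on $\partial\Omega$.

Under (N), we extend $u$ and $v$ to $1$-Lipschitz functions on $\mathbb R^n$.

**Lemma 3.2** *The following statements and their reflections hold.*

(i) *The function $u_K$ is continuous on $\overline\Omega$, and it is $K$-Lipschitz in $\{u_K<u\}$.*

(ii) *For each $x$ and $\varepsilon>0$, there is a path from $x$ to $\partial\Omega$ along which $u_K(\gamma(t))\ge u_K(x)+\ell_K(\gamma_t)-\varepsilon$.*

(iii) *If $K$ is adapted to $u$, then $u-u_K\le\operatorname{width}(K)\operatorname{diam}\Omega$.*

(iv) *Assume* (N). *If $c\in K\subset B_2$, $\theta\ge0$ and $K'-c\subset(1+\theta)(K-c)$, then $u_{K'}\ge u_K-6\theta$.*

(v) *Assume* (N). *If $u$ is a subminimizer, then every nonempty set $K_k\cap B_2$ is adapted to $u$.*

*Proof* (i) For $[x,y]\subset\overline\Omega$, concatenation of paths gives
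$$u_K(x)\ge\min\Big\{\min_{z\in[x,y]}[u(z)-\sigma_K(z-x)],\ u_K(y)-\sigma_K(y-x)\Big\}.$$
Since $u_K\le u$, this implies continuity in $\Omega$. Taking $y$ to be a nearest boundary point gives continuity up to $\partial\Omega$. Near a point where $u_K<u$, the first term exceeds $u_K(x)$, so the second is at most $u_K(x)$.

(ii) Take an $\varepsilon$-optimal path, and use its remaining part as a competitor at $\gamma(t)$.

(iii) Both functions are $K$-Lipschitz in $\{u_K<u\}$, and they agree on its boundary. Move to that boundary in a direction realizing the width.

(iv) A segment to a nearest boundary point gives $u_K\ge u-3$. Hence an $\varepsilon$-optimal path has $\ell_K(\gamma_t)\le4+\varepsilon$ and $\ell_{K-c}(\gamma_t)\le6+\varepsilon$. Now use $\ell_{K'}\le\ell_K+\theta\ell_{K-c}$.

(v) By (i), $u_{K_k}$ is a competitor in (M) on $\{u_{K_k}<u\}$. So $\nabla u\in K_k\cap B_1$ a.e. on this set, which contains $\{u_{K_k\cap B_2}<u\}$. ∎

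Under (N), define the $1$-Lipschitz function
$$m_K(h)=\max_{x\in\overline\Omega}\,[u_K(x)-v(x-h)].$$

**Lemma 3.3** *Assume* (N).

(i) *Suppose that $v$ is $K$-Lipschitz in $\{v^{K'}>v\}$ and that $m_K(h)>|h|$. Then there are $x,y\in\overline\Omega$ with $x-y=h$ and $u_K(x)-v^{K'}(y)\ge m_K(h)$.*

(ii) *If $K$ is adapted to $u$, then for all $x,y\in\overline\Omega$,*
$$u(x)-v^K(y)\le\max\{|x-y|,m_K(x-y)\}.$$

*Proof* If $[x,y]$ meets $\partial\Omega$, then (N) gives $u(x)-v(y)\le|x-y|$.

(i) Start at a maximizer for $m_K(h)$ and follow the path of Lemma 3.2 (ii). Stop when $\gamma(t)-h$ first lies outside $\{v^{K'}>v\}$, or when the path ends. Up to that time $v(\gamma(t)-h)$ increases by at most $\ell_K(\gamma_t)$. So, for small $\varepsilon$, the stopping pair $x=\gamma(t)$, $y=x-h$ satisfies
$$u_K(x)-v(y)\ge m_K(h)-\varepsilon>|h|.$$
Hence $x,y\in\Omega$. The path has therefore not ended, and $v^{K'}(y)=v(y)$. Let $\varepsilon\downarrow0$ and use compactness.

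(ii) Suppose that the left side exceeds $|x-y|$. Apply the same argument to the path from $y$ given by the reflection of Lemma 3.2 (ii). It stops at a pair $(x',y')$ with $x'-y'=x-y$, $u(x')=u_K(x')$ and
$$u(x)-v^K(y)-\varepsilon\le u_K(x')-v^K(y')\le m_K(x-y).\qquad∎$$

Call $K$ *$e$-admissible* if it is adapted to $u$ and some $K'$ coadapted to $v$ satisfies $|u_K-u_{K'}|\le e$ and $|v^K-v^{K'}|\le e$.

**Proposition 3.1** *Assume* (N), *and let $0<e\le1$. Let $K^0\subset\dots\subset K^J=B_2$ be $e$-admissible sets such that*
$$m_{K^{i-1}}(h)\le\max\{|h|,m_{K^i}(h)\}+e\quad\text{for all }i\text{ and }h.\tag{6}$$
*Then $m_{K^0}(0)\le Ce^{1/(A_n+1)}$, where $C$ depends only on $n$.*

*Proof* Write $m_i=m_{K^i}$ and $\mu=m_0(0)\le2$. We may assume that $\mu\ge16e$. We have $m_J(0)\le0$, because
$$u_{B_2}(x)\le\max_{b\in\partial\Omega}[u(b)-2|b-x|]\le v(x).$$
Let $J'$ be the first index with $m_{J'}(0)\le\mu/2$. By (6), $m_{J'}(0)\ge\mu/2-e$. For $i\le J'$ and $|h|\le\mu/8$, it follows that $m_i(h)>|h|+e$. By (6) again, consecutive functions differ by at most $e$ there.

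For such $(i,h)$, apply Lemma 3.3 (i), taking both sets to be the coadapted set associated with $K^i$. We obtain $x,y\in\overline\Omega$ with $x-y=h$ and
$$u_{K^i}(x)-v^{K^i}(y)\ge m_i(h)-3e.$$
Take the origin in $\Omega$, and put $z_{(i,h)}=(x+y)/2$.

Let $(x',y')$ be the pair chosen for $(j,h')$. In the notation of (b), $x-y'=\bar h+\zeta$ and $x'-y=\bar h-\zeta$. If both lie in $B_{\mu/8}$, exchanging partners and using Lemma 3.3 (ii) gives
$$\begin{aligned}m_i(h)+m_j(h')-6e&\le[u(x)-v^{K^j}(y')]+[u_{K^j}(x')-v(y)]\\&\le m_j(\bar h+\zeta)+m_j(\bar h-\zeta).\end{aligned}$$
Rescaling by $8/\mu$ gives an $(8/\mu,48e/\mu)$-system with one color. By Lemma 3.1, $48e/\mu\ge(\mu/8)^{A_n}$. ∎

## 4 Characterizations and stability of the solution set

At a flat level, the sublevel set jumps from a set $K^-$ to a larger set $K$. The next lemma will show that $m_K$ does not jump there if the subgradients of $v$ avoid the flat part.

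**Lemma 4.1** *Let $K^-\subset K$ be nonempty compact convex sets with $\operatorname{int}K\neq\emptyset$. Let $K$ be coadapted to $v\in C(\overline\Omega)$, and suppose that $\partial^-v(\Omega)$ does not meet $(\operatorname{int}K)\setminus K^-$. Then $v$ is $K^-$-Lipschitz in $U=\{v^K>v\}$.*

*Proof* We may assume that $0\in\operatorname{int}K$. Suppose that $v$ is differentiable at some $b\in U$ with $p=\nabla v(b)\notin K^-$. Then $p\notin\operatorname{int}K$.

Put $w=v^K$ and $\kappa=(w-v)(b)>0$. Choose $0<\tau_1<\tau_2<\cdots\to1$ with $(1-\tau_1)\operatorname{osc}w<\kappa/2$, and set
$$K'=\sum_{i\ge1}2^{-i}\operatorname{conv}(K^-\cup\tau_iK).$$
Then $K^-\cup\tau_1K\subset K'\subset K^-\cup\operatorname{int}K$, so $p\notin K'$.

If $\sigma_{K'}(q)<\sigma_K(q)$, then $\sigma_{K^-}(q)<\tau_i\sigma_K(q)$ for large $i$, and so $\sigma_{K^-}(q)<\sigma_{K'}(q)$. Since $\partial\sigma_{K'}(q)$ is the face of $K'$ exposed by $q$, we obtain
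$$\sigma_{K'}(q)<\sigma_K(q)\ \Longrightarrow\ \partial\sigma_{K'}(q)\subset(\operatorname{int}K)\setminus K^-.\tag{7}$$

Let $V$ be the component of $U$ containing $b$. Put $D=d_V^{K'}(\cdot,b)$ and $F=v+D$. Since $p\notin K'$, we have $\inf F<F(b)=v(b)$. Since $w$ is $K$-Lipschitz in $V$, we have $D\ge\tau_1(w(b)-w)$. Therefore
$$F\ge v(b)+\kappa/2-(w-v).$$
As $w=v$ on $\partial V$, the minimizers of $F$ form a nonempty compact subset of $V\setminus\{b\}$. Choose a minimizer $a$ with the least value of $D$.

Take a ball $B(a,r)\subset V\setminus\{b\}$. Some point $c$ on its boundary satisfies $D(a)=\sigma_{K'}(q)+D(c)$, where $q=c-a$. If $\sigma_{K'}(q)=\sigma_K(q)$, then $F(c)\le F(a)$ and $D(c)<D(a)$, contrary to the choice of $a$. So (7) applies to $q$.

On the ball, $D\le\sigma_{K'}(c-\cdot)+D(c)$, with equality at $a$. Hence $a$ minimizes $v+\sigma_{K'}(c-\cdot)$ there. Let $\sigma_\varepsilon$ be mollifications of $\sigma_{K'}$, and let $a_\varepsilon$ minimize $v+\sigma_\varepsilon(c-\cdot)+|\cdot-a|^2$ on the ball. Then $a_\varepsilon\to a$, and for small $\varepsilon$,
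$$\nabla\sigma_\varepsilon(c-a_\varepsilon)-2(a_\varepsilon-a)\in\partial^-v(a_\varepsilon).$$
These vectors are bounded, and their cluster points lie in $\partial\sigma_{K'}(q)$. By (7), they eventually lie in the open set $(\operatorname{int}K)\setminus K^-$. This contradicts the hypothesis. ∎

Let $N_k(u)$ be the complement in $\Omega$ of the largest open set on which $H(\nabla u)\le k$ a.e. It is the region where the energy of $u$ exceeds $k$.

**Theorem 4.1** *Let $H$ be a Hamiltonian, $u$ a subminimizer and $v$ a superminimizer.*

(i) *If $\operatorname{int}K_k\ne\emptyset$ and $\partial^-v(\Omega)\cap\mathcal P\subset K_k$, then $u-v\le\max_{\partial\Omega}(u-v)$ on $N_k(u)\cup N_k(v)$.*

(ii) *If $\partial^-v(\Omega)\cap\mathcal P=\emptyset$, then this inequality holds on all of $\Omega$.*

*Proof* It suffices to prove the theorem on the sets $\{x\in\Omega\mid\operatorname{dist}(x,\partial\Omega)>t\}$ and let $t\downarrow0$. So we may assume that $u$ and $v$ are Lipschitz. After rescaling and adding a constant, (N) holds. Rescaling with a large Lipschitz constant also puts any prescribed sublevel set inside $B_2$. Write $K(j)=K_j\cap B_2$.

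(i) Assume that $K_k\subset B_2$, and fix $c\in\operatorname{int}K_k$ and $e\in(0,1]$. By Lemma 3.2 (v), each $K(j)$ with $j\ge k$ is adapted to $u$ and coadapted to $v$. Hence it is $e$-admissible.

If $j'>j\ge k$ and $j'$ is close to $j$, then $K(j')-c\subset(1+e/6)(K(j)-c)$. By Lemma 3.2 (iv), the pair $K(j)\subset K(j')$ satisfies (6).

Now let $j>k$, $K=K(j)$ and $K^-=\operatorname{cl}\bigcup_{i<j}K(i)$. On $(\operatorname{int}K)\setminus K^-$ we have $H=j$, so this set lies in $\mathcal P\setminus K_k$. Lemma 4.1, followed by both parts of Lemma 3.3, gives
$$m_{K^-}(h)\le\max\{|h|,m_K(h)\}.\tag{8}$$
If $i<j$ is close to $j$, then $m_{K(i)}\le m_{K^-}+e$ by Lemma 3.2 (iv). So the pair $K(i)\subset K(j)$ also satisfies (6).

Take a level $\bar k$ with $K(\bar k)=B_2$. By compactness of $[k,\bar k]$, finitely many pairs of these two kinds form a chain from $K_k$ to $B_2$. Apply Proposition 3.1 and let $e\downarrow0$. This gives $m_{K_k}(0)\le0$. Together with Lemma 3.3 (ii), it yields
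$$u_{K_k}\le v,\qquad u\le v^{K_k}.\tag{9}$$
Finally, $u=u_{K_k}$ on $N_k(u)$ and $v=v^{K_k}$ on $N_k(v)$.

(ii) Let $k_*=\inf\{k\mid\operatorname{int}K_k\ne\emptyset\}$, and assume that $K_{k_*+1}\subset B_2$. Put $K=K_{k_*}$ and $K^-=\operatorname{cl}\{H<k_*\}$. There are three cases.

Suppose that $\operatorname{int}K=\emptyset$. Then the width of $K_k$ tends to $0$ as $k\downarrow k_*$. By (9) and Lemma 3.2 (iii), $u\le v$.

Suppose that $\operatorname{int}K\ne\emptyset$ and $K^-=\emptyset$. Then $\operatorname{int}K\subset\mathcal P$. Apply Lemma 4.1 with a singleton $\{c\}\subset\operatorname{int}K$ as the smaller set. It gives $\nabla v=c\in\mathcal P$ on $\{v^K>v\}$, so that set is empty. By (9), $u\le v$.

Suppose that $\operatorname{int}K\ne\emptyset$ and $K^-\ne\emptyset$. Each nonempty $K_i$ with $i<k_*$ has width $0$, so $u_{K_i}=u$. Lemma 3.2 (iv), with $c$ in the relative interior of $K^-$ and $i\uparrow k_*$, gives $u_{K^-}=u$. The proof of (8) applies to $K^-$ and $K$. Hence $\max(u-v)=m_{K^-}(0)\le0$. ∎

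We can now characterize the extremal solutions and uniqueness.

**Theorem 4.2** *Let $H$ be a Hamiltonian, $g\in C(\partial\Omega)$ and $\bar u\in S$. Then:*

(i) *$\bar u=u^+$ if and only if $\partial^-\bar u(\Omega)\cap\mathcal P=\emptyset$;*

(ii) *$\bar u=u^-$ if and only if $\partial^+\bar u(\Omega)\cap\mathcal P=\emptyset$;*

(iii) *$S=\{\bar u\}$ if and only if both intersections are empty.*

*Proof* In (i), sufficiency is Theorem 4.1 (ii). Conversely, let $p\in\partial^-\bar u(x_0)$, and let $H$ be constant on $B(p,r)$. For small $\rho>0$, the function
$$\psi(x)=\bar u(x_0)+\langle p,x-x_0\rangle+r(\rho/2-|x-x_0|)$$
satisfies $\psi\le\bar u$ on $\partial B(x_0,\rho)$ and $\psi(x_0)>\bar u(x_0)$. By Lemma 2.2 (iii) and (v), there is a subminimizer with boundary values $g$ that exceeds $\bar u$ at $x_0$. Proposition 2.1 gives $u^+(x_0)>\bar u(x_0)$.

Reflection gives (ii), and (iii) follows from (i) and (ii). ∎

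When uniqueness fails, one solution still determines all the others above the flat levels that it meets.

**Theorem 4.3** *In the setting of Theorem 4.2, suppose that $H\le k$ on $\mathcal P\cap(\partial^-\bar u(\Omega)\cup\partial^+\bar u(\Omega))$. Then every $u\in S$ satisfies*
$$N_k(u)=N_k(\bar u),\qquad u=\bar u\ \text{ on }N_k(\bar u).$$

*Proof* If $\operatorname{int}K_k=\emptyset$, then $\mathcal P\cap K_k=\emptyset$, and $S=\{\bar u\}$ by Theorem 4.2. Otherwise, Theorem 4.1 (i) and its reflection give $u=\bar u$ on $N_k(u)\cup N_k(\bar u)$. Hence $\bar u$ is a competitor for $u$ in (M) on $\Omega\setminus N_k(\bar u)$, and $N_k(u)\subset N_k(\bar u)$. The opposite inclusion follows in the same way. ∎

We turn to the quantitative result.

**Theorem 4.4** *There are $C$ and $\alpha>0$, depending only on $n$, with the following property. Let $H$ and $G$ be Hamiltonians, and let $\Lambda>0$ and $\delta\ge0$. Assume that*

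(i) *$H$ is constant on no ball of radius greater than $\delta$ contained in $B_{2\Lambda}$;*

(ii) *each nonempty sublevel set of $H$ is within Hausdorff distance $\delta$ of some sublevel set of $G$.*

*Let $u$ be a subminimizer for $H$ and $v$ a superminimizer for $G$, both $\Lambda$-Lipschitz on $\overline\Omega$. Then*
$$\max_{\overline\Omega}(u-v)\le\max_{\partial\Omega}(u-v)+C\Lambda\operatorname{diam}\Omega\,(\delta/\Lambda)^\alpha.$$
*If both are absolute minimizers, the same estimate holds with $|u-v|$ in place of $u-v$.*

*Proof* By rescaling, assume (N) and $\Lambda=1$. Since $u-v\le2$ and the hypotheses persist when $\delta$ increases, it suffices to treat $0<\delta\le10^{-4}$. Put $\rho=\sqrt\delta$, $\theta=8\rho$ and $K(k)=K_k\cap B_2$.

By compactness, there is a least level $k_0$ such that $K(k_0)$ contains a ball $B(c,\rho)$.

*The jumps are small.* Let $k\ge k_0$, $K=K(k)$ and $K^-=\operatorname{cl}\bigcup_{j<k}K(j)$. Each $p\in c+(1-3\rho)(K-c)$ satisfies $B(p,3\delta)\subset K$. If $p\notin K^-$, then half of this ball misses $K^-$. Thus $H=k$ on a ball of radius $3\delta/2$, contrary to (i).

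Consequently $c+(1-4\rho)(K-c)$ is a compact subset of $\operatorname{int}K^-$, and it lies in $K(j)$ for some $j<k$. Therefore
$$K(k)-c\subset(1+\theta)(K(j)-c)\quad\text{for }j<k\text{ close to }k.\tag{10}$$
We also have $K(j)-c\subset(1+\theta)(K(k)-c)$ for $j>k$ close to $k$. By compactness and Lemma 3.2 (iv), there is a finite chain from $K(k_0)$ to $B_2$ satisfying (6) with $e=6\theta$.

*The chain is admissible.* For $k\ge k_0$, let $\widetilde K$ be a sublevel set of $G$ within distance $\delta$ of $K_k$. Since $B_\delta\subset\rho(K_k-c)$, comparison of support functions gives
$$(1-\rho)(K_k-c)\subset\widetilde K-c\subset(1+\rho)(K_k-c).$$
Put $K'=\widetilde K\cap B_2$. Each of $K(k)-c$ and $K'-c$ lies in $1+\theta$ times the other. By Lemma 3.2 (iv) and (v), $K(k)$ is $e$-admissible.

*The first set is thin.* By (10) and the choice of $k_0$, the inradius of $K(k_0)$ is at most $2\rho$. By John's theorem, a convex body lies in the $n$-fold dilate of an inscribed ellipsoid about its center. So the width of $K(k_0)$ is at most $4n\rho$.

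Lemma 3.2 (iii) and Proposition 3.1 now give
$$\max(u-v)\le4n\rho+m_{K(k_0)}(0)\le C\delta^{\alpha},\qquad\alpha=\frac1{2(A_n+1)}.$$
The last assertion follows by reflection. ∎

**Corollary 4.1** *Let $H$ be a Hamiltonian, let $g$ be $\Lambda_0$-Lipschitz, and suppose that $B_{\Lambda_0}\subset K_k\subset B_\Lambda$ for some $k$ and $\Lambda>0$. If $H$ is constant on no ball of radius greater than $\delta$ in $B_{2\Lambda}$, then*
$$0\le u^+-u^-\le C\Lambda\operatorname{diam}\Omega\,(\delta/\Lambda)^\alpha.$$

*Proof* Let $u\in S$. By (C) and its reflection, $u(x)-u(a)\le\sigma_{K_k}(x-a)$ whenever $a$ or $x$ lies on $\partial\Omega$. Applying (C) on $\Omega\setminus\{a\}$ extends this to all pairs. So every solution is $\Lambda$-Lipschitz, and Theorem 4.4 applies with $G=H$. ∎

*Remark 4.1* If $H$ is constant on $B(p,\delta)$ and $g=\langle p,\cdot\rangle$, then both functions $\langle p,\cdot\rangle\pm\delta\operatorname{dist}(\cdot,\partial\Omega)$ are solutions, by Lemma 2.2 (v). Hence no exponent greater than $1$ is possible. The exponent obtained here is small and deteriorates quickly with $n$. I do not know the best one.

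*Example 4.1* In Example 2.1, $\mathcal P=(-2,-1)\cup(1,2)$. The only subgradients of the solution $\min\{2x,x+\frac12\}$ are $1$ and $2$, so it equals $u^+$. Similarly, $u^-=\max\{x,2x-\frac12\}$.

The derivative of $u^+$ avoids $\mathcal P$ wherever it exists. Nonuniqueness is detected only at the point $1/2$, where $\partial^+u^+=[1,2]$. Thus the subdifferentials in Theorem 4.2 cannot be replaced by a.e. gradients.

## 5 Comparisons

Theorem 2.1 and Theorems 4.2 and 4.3 all start from one known solution. In [17], the feasible set is finite-dimensional and one half-space certifies optimality. For $(P)$, this mechanism appears in Lemma 2.2 (v), where a direction separates a flat ball from a lower sublevel set. However, the gradient of a solution can range over a continuum of levels, and the separating direction changes with the level. Lemma 3.1 controls the accumulated effect of these changes. Theorem 4.3 plays the role of the invariance properties in [14, 17].

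For $H(p)=\max\{|p|,\delta\}$, the condition in Theorem 4.2 (i) says that $|\nabla u|\ge\delta$ in the viscosity sense. This is the gradient constraint in Jensen's auxiliary equation [11]. Theorem 4.2 shows that a constraint of this kind selects the largest solution for flat parts of any shape, at any set of levels. The comparison principle of [1] is the special case of Theorem 4.1 (ii) in which $H$ is convex and $\mathcal P$ is empty. The $x$-dependent Hamiltonians of [16] are not covered, since the proof uses translations.

Algebraic error estimates are known for approximations of the infinity Laplacian, see for example [5]. They use its homogeneity. Theorem 4.4 assumes neither homogeneity nor convexity. I am not aware of an earlier estimate that is uniform even over convex Hamiltonians.

Several ingredients come from earlier work:

- Comparison with distance functions is from [6], and the Perron construction follows [7].
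- The function $u_K$ is a version of the patching used in [1, 8, 12].
- Studying the maximum of a difference as a function of a translation goes back to [3].
- The sets $Q_a(1)$ are Macbeath regions [13], used in the manner of the cap covering in [9].
- The exchange of partners in Proposition 3.1 resembles the non-crossing argument for displacement interpolation [15].

## 6 Conclusion

For real-valued lower semicontinuous quasiconvex Hamiltonians with bounded sublevel sets, the extremal solutions of $(P)$ are recognized by whether their subgradients or supergradients meet the flat set. One solution decides whether there are others, and it determines them in the region above the flat levels that it meets. For Lipschitz solutions, the diameter of the solution set and its dependence on the sublevel sets obey a Hölder estimate with dimensional constants. The optimal exponent, and a parametrization of the solutions between $u^-$ and $u^+$, are not obtained here.
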